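# Forecasting Farther Outside the Box: The Exact Number of Optimal Scenarios for Two-Stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many scenarios are needed to reproduce an optimal first-stage decision of a two-stage stochastic program with complete fixed recourse. Homem-de-Mello, Valencia, Lagos, and Lagos state that, under fixed costs, one scenario built on the mean technology matrix is enough. This is true when that matrix is deterministic, but we show that it can fail otherwise. Our main theorem allows random costs and requires the scenarios to obey every linear relation among the entries of the technology matrix. With $n$ first-stage variables, $r$ linking constraints and $d$ degrees of freedom in that matrix,

$$\min\Big\{d+1,\ r+1,\ \Big\lfloor \tfrac{\sqrt{8n+9}-1}{2}\Big\rfloor\Big\}$$

scenarios suffice, and this number is best possible for all $n$, $r$ and $d$. Thus about $\sqrt{2n}$ scenarios are always enough, whereas $n$ may be needed inside the convex hull of the support. We also find the exact worst-case numbers when dependencies in the right-hand side must be respected, and when convexity and uniqueness are dropped. Finally, we prove one-scenario theorems that cover several stages, random costs, and either integer recourse or random recourse matrices.

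## 1 Introduction

Stochastic programs are seldom solved with their full distribution. The distribution is usually replaced with a few scenarios, selected by means of a probability metric (Dupačová, Gröwe-Kuska, and Römisch, 2003) or of the costs of the problem (Henrion and Römisch, 2022; Bertsimas and Mundru, 2023). Newer methods learn a handful of artificial scenarios that are judged by the decision they induce (Islip, Kwon, Bae, and Kim, 2025; Hemmati Golsefidi and Pisinger, 2026). It is then natural to ask how many such scenarios are required if nothing is to be lost.

We study this question for the problem

$$\min_{z\in Z}\ F(z):=f(z)+\mathbb E[Q(z,\xi)], \tag{1}$$

$$Q(z,\xi):=\min\{q^\top y:\ Wy=h-Tz,\ y\ge 0\}, \tag{2}$$

where $Z\subseteq\mathbb R^n$, the technology matrix $T$ is $m\times n$, and $\xi=(q,h,T)$ is random. When $q$ is deterministic, the program has *fixed recourse and fixed costs* (FRFC). Let $z^*$ solve (1). We say that scenarios $\xi_s=(q_s,h_s,T_s)$ with probabilities $p_s>0$, $s=1,\dots,k$, form an *optimal family* of size $k$ if

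$$z^*\in\operatorname*{argmin}_{z\in Z}\ \widehat F(z),\qquad \widehat F(z):=f(z)+\sum_{s=1}^k p_sQ(z,\xi_s). \tag{3}$$

For FRFC programs it is understood that $q_s=q$.

The closest earlier result is Theorem 1 of Homem-de-Mello, Valencia, Lagos, and Lagos (2024). It states that, for convex FRFC programs with complete recourse, (3) holds with the single scenario $T^*=\mathbb E[T]$, $h^*=T^*z^*$. Its authors point out that this scenario may violate dependencies in the data. Schutte, Veviurko, Postek, and Yorke-Smith (2025) show that one scenario can be insufficient when some entries of $h$ must stay fixed, and they experiment with several predicted scenarios. Er and Liu (2025) characterize the newsvendor networks in which one demand forecast suffices. When one scenario fails, the only general bound we know of comes from Carathéodory's theorem and is linear in $n$.

We shall see that the formula $T^*=\mathbb E[T]$ is not valid for random $T$. The bare existence of one scenario can be rescued by allowing an arbitrary matrix $T^*$, but that matrix need not resemble the model. We therefore keep the scenarios in the affine hull of the support of $T$. Deterministic entries then stay fixed, and a yield that appears in several constraints has the same value in all of them.

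Our main result is that *every convex two-stage program with complete fixed recourse, with or without random costs, has such an optimal family of size at most*

$$K(n,r,d):=\min\{d+1,\ r+1,\ \kappa(n)\},\qquad \kappa(n):=\max\Big\{k:\ \tfrac{k(k+1)}2\le n+1\Big\}, \tag{4}$$

*and no smaller bound is valid* (Theorems 1 and 2). Here $d$ is the dimension of the affine hull, $r$ is at most the number of constraints in which $z$ appears, and $\kappa(n)=\lfloor(\sqrt{8n+9}-1)/2\rfloor$. The case $d=0$ gives the one-scenario theorem, now with random costs. For $n=1000$, the bound is at most 44, whatever the distribution and the size of the second stage. Inside the convex hull of the support, 1000 scenarios may be needed.

Three further results address the other restrictions of the one-scenario theorem.

- If $T$ is deterministic and $h$ must also obey given linear relations, the worst-case size is either 1 or $\operatorname{rank}T$, and a subspace inclusion decides which (Theorem 3).
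- For FRFC programs with an arbitrary first stage, we find the exact size needed to make *every* solution of the reduced problem optimal. It is two when $Z$ is finite (Theorem 4).
- One scenario suffices for multistage mixed-integer programs with random costs and deterministic matrices. It also suffices for convex multistage programs whose inequality constraints are entirely random, with each row of the matrices kept in the convex hull of its support (Theorem 5).

Like the original theorem, these are existence results: the scenarios depend on $z^*$.

Several tools are borrowed. The rank reduction in Lemma 2 adapts the argument of Barvinok (1995) and Pataki (1998); the added difficulty is to keep the factors dual feasible. The example for the lower bound is modeled on the triangular affine spaces of matrices with rank bounded below (see de Seguins Pazzis, 2011). Matching optimality conditions with artificial data is familiar from machine teaching (Liu and Zhu, 2016). Sections 5 and 6 use the subadditivity of value functions (Blair and Jeroslow, 1977) and the "primal worst equals dual best" principle of Beck and Ben-Tal (2009).

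Section 2 gives a motivating example. Section 3 contains the main theorem and its sharpness. Sections 4–6 treat the three further results in turn, and Section 7 concludes.

## 2 A motivating example: the newsvendor with two suppliers

A retailer faces a demand of one unit and pays 6 per unit of shortage. A reliable supplier charges 2 per unit. A second supplier charges $1/2$ per unit ordered and delivers a fraction $\theta$ of the order, where $\theta$ is 0 or 1 with equal probability. This is an FRFC program with complete recourse, in which $Z=\mathbb R^2_+$, $T=(1,\theta)$, $h=1$, $W=(1,-1)$ and $q=(6,0)$. Its objective is

$$F(z)=2z_1+3[1-z_1]_+ +\tfrac12z_2+3[1-z_1-z_2]_+ .$$

The first two terms add up to at least 2, with equality only at $z_1=1$. Hence the unique optimal solution is $z^*=(1,0)$, with cost 2.

Now replace $T$ with $\mathbb E[T]=(1,1/2)$. The orders $(1,0)$ and $(0,2)$ deliver the same amount, and the second is cheaper. Thus $z^*$ does not solve the one-scenario problem for *any* right-hand side. With $h^*=\mathbb E[T]z^*=1$, that problem has the unique solution $(0,2)$, whose true cost is 4.

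So Theorem 1 of Homem-de-Mello et al. (2024) does not hold as stated for random $T$. The gap is in their inclusion (31), which treats $\mathbb E[T^\top u]$ as a point of the form $\mathbb E[T]^\top u'$, although the dual solution $u$ depends on $T$. In the example, deliveries fail when they are most valuable. The scenarios must reproduce this covariance between $T$ and $u$, and we next determine how many it takes to do so.

## 3 Few-scenario optimality

We work under two assumptions. For deterministic $q$ they amount to those of Homem-de-Mello et al. (2024), together with integrability of the data.

**Assumption 1.** *The set $Z$ is nonempty and convex, and $f:Z\to\mathbb R$ is convex.*

We write $f_Z$ for the extension of $f$ by $+\infty$ outside $Z$. The feasible and optimal sets of the dual of (2) are

$$U(q):=\{u\in\mathbb R^m: W^\top u\le q\},\qquad D(z,\xi):=\operatorname*{argmax}_{u\in U(q)}\,(h-Tz)^\top u .$$

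**Assumption 2.** *The set $U(q)$ is almost surely nonempty and bounded, and $\mathbb E[(1+\|q\|)(1+\|h\|+\|T\|)]<\infty$.*

Under Assumption 2, $W^\top u\le0$ forces $u=0$. By compactness of the unit sphere, there is then a constant $\beta$ such that $\|u\|\le\beta\|q\|$ for all $q$ and all $u\in U(q)$. The following optimality condition is standard.

**Lemma 1.** *Under Assumptions 1–2, a point $z^*\in Z$ solves (1) if and only if there is a measurable $u(\xi)\in D(z^*,\xi)$ with $\mathbb E[T^\top u(\xi)]\in\partial f_Z(z^*)$. In particular, scenarios with $U(q_s)\ne\emptyset$ satisfy (3) if and only if*

$$\sum_{s}p_sT_s^\top u_s\in\partial f_Z(z^*)\quad\text{for some }u_s\in D(z^*,\xi_s). \tag{5}$$

*Proof.* By duality, $Q(\cdot,\xi)$ is finite and convex with subdifferential $-T^\top D(\cdot,\xi)$, and its expectation is finite on $\mathbb R^n$. The subgradients of such an expectation are exactly the means of integrable selections of the subdifferential (Rockafellar and Wets, 1982). Each selection has the form $-T^\top u(\xi)$ with $u$ measurable, by the implicit measurable function theorem (Rockafellar and Wets, 1998, Theorem 14.16). The sum rule (Rockafellar, 1970, Theorem 23.8) completes the proof. □

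Lemma 1 shows why $T_s$ must be restricted for the question to have content. Let $q$ be deterministic, let $g=\mathbb E[T^\top u(\xi)]$, and take any nonzero $u\in U(q)$. Then $T^*=ug^\top/\|u\|^2$ and $h^*=T^*z^*$ satisfy (5), but this matrix of rank at most one ignores the structure of $T$.

Let $\mathcal T$ be the affine hull of the support of $T$, let $\mathcal T_0$ be its direction space, and put

$$d:=\dim\mathcal T,\qquad R:=\operatorname{span}\{Sz:S\in\mathcal T,\ z\in\mathbb R^n\},\qquad r:=\dim R .$$

Thus $r$ is at most the number of rows of $T$ that are not identically zero. Define also

$$\mathcal A:=\operatorname{aff}\operatorname{supp}(h,T)+(R\times\{0\}),\qquad \mathcal C:=\operatorname{conv}\operatorname{supp}q .$$

The projection of $\mathcal A$ on its second component is $\mathcal T$. A pair in $\mathcal A$ obeys all linear relations of the data, except that $h$ may be shifted in directions along which the first stage acts.

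**Theorem 1.** *Suppose Assumptions 1–2 hold, and let $z^*$ solve (1). Then there is an optimal family of $k\le K(n,r,d)$ equally likely scenarios with $(h_s,T_s)\in\mathcal A$ and $q_s\in\mathcal C$. If $f$ is strictly convex, $z^*$ is the only minimizer of $\widehat F$ on $Z$.*

The core of the proof is a bilinear version of Carathéodory's theorem, in which one factor ranges over an affine set and the other over a convex set.

**Lemma 2.** *Let $V\subseteq\mathbb R^m$ be a convex set of dimension at most $r$. Let $(T,v)$ be random, with values in $\mathcal T\times V$ almost surely and with $\mathbb E[(1+\|T\|)(1+\|v\|)]<\infty$. Then there are $k\le K(n,r,d)$ points $(T_s,v_s)\in\mathcal T\times V$ such that*

$$\frac1k\sum_{s=1}^kT_s^\top v_s=g:=\mathbb E[T^\top v].$$

*Proof.* Let $H$ be an affine set of least dimension that contains $v$ almost surely, and let $H_0$ be its direction space. By minimality, $V\cap H$ has affine hull $H$, so $\dim H\le r$. Let $C$ be the relative interior of $V\cap H$. We have $\mathbb E[v]\in C$. Otherwise, separation would give a nonconstant affine function on $H$ that is nonnegative on $V\cap H$ and nonpositive at $\mathbb E[v]$. This function would vanish at $v$ almost surely, contradicting minimality.

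Call an identity

$$g=A_0^\top b_0+\sum_{i=1}^jA_i^\top b_i,\qquad A_0\in\mathcal T,\quad b_0\in C,\quad A_i\in\mathcal T_0,\quad b_i\in H_0\quad(i\ge1), \tag{6}$$

a *representation of length $j$*. We have

$$g=\mathbb E[T]^\top\mathbb E[v]+\mathbb E\big[(T-\mathbb E[T])^\top(v-\mathbb E[v])\big].$$

Expanding $T-\mathbb E[T]$ in a basis of $\mathcal T_0$ gives a representation of length $d$. Expanding $v-\mathbb E[v]$ in a basis of $H_0$ gives one of length at most $r$. Fix a representation of least length $j$ and set $k:=j+1$, so that $k\le\min\{d+1,r+1\}$. If $j=0$, the point $(A_0,b_0)$ proves the lemma, so assume $j\ge1$.

For $i\geq 1$, we may replace $(A_i,b_i)$ with $(A_i/\varepsilon,\varepsilon b_i)$ without affecting (6). Since $C$ is open in $H$, a small $\varepsilon>0$ ensures that

$$b_0+\sum_{i=1}^jx_ib_i\in C\qquad\text{whenever }\|x\|_2\le\sqrt j. \tag{7}$$

We claim that $k\le\kappa(n)$. Suppose not. The symmetric matrices $\Delta=(\Delta_{il})_{i,l=0}^j$ with $\Delta_{00}=0$ then form a space of dimension $k(k+1)/2-1>n$. Some nonzero such matrix therefore satisfies the $n$ linear equations

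$$\sum_{i,l=0}^j\Delta_{il}A_i^\top b_l=0 .$$

Multiply $\Delta$ by a scalar so that its spectral norm is 1 and $-1$ is an eigenvalue. Then $M:=I+\Delta$ is singular, and we can write

$$M=\begin{pmatrix}1&x^\top\\x&xx^\top+N\end{pmatrix}.$$

Here $\|x\|_2\le1$, because $(0,x)$ is a column of $\Delta$. Also $\det N=\det M=0$. By (6) and the choice of $\Delta$,

$$g=\sum_{i,l=0}^jM_{il}A_i^\top b_l=\Big(A_0+\sum_{i=1}^jx_iA_i\Big)^{\!\top}\Big(b_0+\sum_{l=1}^jx_lb_l\Big)+\sum_{i,l=1}^jN_{il}A_i^\top b_l .$$

The two factors of the first term lie in $\mathcal T$ and, by (7), in $C$. The matrix $N$ is a sum of at most $j-1$ matrices of rank one. Each of them contributes one term $A^\top b$ with $A\in\mathcal T_0$ and $b\in H_0$. This gives a representation of length at most $j-1$, a contradiction.

It remains to turn (6) into an average. Take a $k\times k$ orthogonal matrix whose first column is constant, delete that column, and multiply the rest by $\sqrt k$. The rows $x^1,\dots,x^k\in\mathbb R^j$ satisfy

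$$\sum_sx^s=0,\qquad\frac1k\sum_sx^s(x^s)^\top=I,\qquad\|x^s\|_2=\sqrt j .$$

Put $T_s:=A_0+\sum_{i\ge1}x^s_iA_i\in\mathcal T$ and $v_s:=b_0+\sum_{i\ge1}x_i^sb_i$. By (7), $v_s\in V$. Expanding $\frac1k\sum_sT_s^\top v_s$ gives the right-hand side of (6). □

*Proof of Theorem 1.* Take $u(\xi)$ from Lemma 1, so that $g:=\mathbb E[T^\top u(\xi)]\in\partial f_Z(z^*)$. Let $\Pi$ be the orthogonal projection onto $R$. Then $S^\top u=S^\top\Pi u$ for all $S\in\mathcal T$ and all $u$. The set

$$V:=\{\Pi u:\ W^\top u\le q'\text{ for some }q'\in\mathcal C\}\subseteq R$$

is convex, and it contains $v:=\Pi u(\xi)$ almost surely. Since $\|v\|\le\beta\|q\|$, Lemma 2 applies. It yields $k\le K(n,r,d)$ points $(T_s,v_s)\in\mathcal T\times V$ with $\frac1k\sum_sT_s^\top v_s=g$.

Fix $s$. Choose $q_s\in\mathcal C$ with $v_s\in\Pi U(q_s)$, and choose $h_s^0$ with $(h_s^0,T_s)\in\mathcal A$. The linear program

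$$\max\{(h_s^0-T_sz^*)^\top u:\ u\in U(q_s),\ \Pi u=v_s\}$$

has a nonempty compact feasible set. Let $u_s$ solve it. By duality, the constraint $\Pi u=v_s$ has a multiplier $\mu_s$ such that $u_s$ maximizes $(h_s^0+\Pi\mu_s-T_sz^*)^\top u$ over all of $U(q_s)$.

Set $h_s:=h_s^0+\Pi\mu_s$. Then $(h_s,T_s)\in\mathcal A$ and $u_s\in D(z^*,\xi_s)$. Moreover $T_s^\top u_s=T_s^\top v_s$, so (5) holds with $p_s=1/k$. Finally, if $f$ is strictly convex then so is $\widehat F$, and its minimizer is unique. □

**Corollary 1.** *In Theorem 1, one scenario suffices if $T$ is deterministic or $n=1$. Two suffice if $d=1$, $r=1$ or $n\le4$.*

### 3.1 The bound is exact

For comparison, we first record the classical bound for scenarios confined to a convex set.

**Lemma 3.** *Consider an FRFC program satisfying Assumptions 1–2, with solution $z^*$. Let $\mathcal B$ be a convex set containing the support of $(h,T)$. Suppose that the rows of all matrices occurring in $\mathcal B$ lie in a subspace of dimension $\rho\ge1$. Then $\mathcal B$ contains an optimal family of size at most $\rho$.*

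*Proof.* The mapping $(h,T)\mapsto T^\top D(z^*,\xi)$ is upper semicontinuous, with nonempty compact convex values. The image $\Gamma$ of $\mathcal B$ is therefore connected, and it lies in a space of dimension $\rho$. The mean $\mathbb E[T^\top u(\xi)]$ of Lemma 1 belongs to $\operatorname{conv}\Gamma$, by the first paragraph of the proof of Lemma 2. The Fenchel–Bunt theorem states that each point in the convex hull of a connected subset of $\mathbb R^\rho$ is a convex combination of $\rho$ points of that subset (Hiriart-Urruty and Lemaréchal, 2001, Theorem A.1.3.7). This gives (5). □

In the examples below we specify the dual set directly, since every nonempty polytope has the form $\{u:W^\top u\le q\}$. The lower bounds allow arbitrary probabilities and arbitrary $h_s\in\mathbb R^m$.

**Theorem 2.** *The following are witnessed by FRFC programs that satisfy Assumptions 1–2 and have finite support and a unique solution.*

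*(a) For all $n,r\ge1$ and $d\ge0$, there is a program whose three parameters are at most $n,r,d$ and for which every optimal family with $T_s\in\mathcal T$ has size at least $K(n,r,d)$.*

*(b) For every $n$, there is a program with $n$ first-stage variables for which every optimal family with $T_s\in\operatorname{conv}\operatorname{supp}T$ has size at least $n$. By Lemma 3, this is the worst case.*

*Proof.* (a) Let $j:=K(n,r,d)-1$; there is nothing to prove if $j=0$. The decision is $z=(a,B)$, where $a\in\mathbb R^j$ and $B$ is a lower triangular $j\times j$ matrix. It has $(j+1)(j+2)/2-1\le n$ entries. Let $Z$ be the box $\|z\|_\infty\le1$, and let

$$f(z)=\tfrac12\operatorname{tr}B,\qquad T(\theta)z=a+B\theta,\qquad Q(z,\xi)=\|h-Tz\|_1,$$

with $h=0$ and $\theta$ uniform on $\{-1,1\}^j$. The dual set is $[-1,1]^j$. There are $j\le r$ rows, and $\mathcal T=\{T(\theta):\theta\in\mathbb R^j\}$ has dimension $j\le d$.

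Put $X_i:=(a+B\theta)_i$. Since $a_i=\mathbb E[X_i]$ and $B_{il}=\mathbb E[X_i\theta_l]$, the number $\mathbb E|X_i|$ bounds $|a_i|$ and every $|B_{il}|$. Hence

$$F(z)\ge\tfrac12\sum_i\mathbb E|X_i|\ge\tfrac12\|z\|_\infty ,$$

and $z^*=0$ is the unique solution.

Now take $k\le j$ scenarios, with parameters $\theta^1,\dots,\theta^k\in\mathbb R^j$. They lie on a hyperplane $\alpha+\gamma^\top\theta=0$ with $\gamma\ne0$. Let $i$ be the last index with $\gamma_i\neq0$, and scale the equation so that $\gamma_i=-1$. Let $e$ be the direction in which $a_i=\alpha$, the $i$th row of $B$ is $\gamma^\top$, and all other entries vanish. The choice of $i$ makes this $B$ lower triangular.

We have $T(\theta^s)e=0$ for all $s$, so $\widehat F(z+te)=\widehat F(z)-t/2$. Thus no interior point of $Z$ minimizes $\widehat F$. In fact, every minimizer has true cost at least $F(z^*)+1/2$.

(b) Let $m=n$, and let the dual set be the unit simplex. Let $(h,T)=(e_i,e_ie_i^\top)$ with probability $1/n$ for each unit vector $e_i$. Take $Z=\mathbb R^n$ and $f(z)=\mathbf 1^\top z/n+\|z\|_2^2$. Lemma 1, with $u=e_i$ in outcome $i$, shows that $z^*=0$ is optimal. It is unique by strict convexity.

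A matrix in the convex hull of the support is $\operatorname{diag}(\theta)$, with $\theta$ in the simplex. Condition (5) reads $\sum_sp_s\operatorname{diag}(\theta^s)u_s=\mathbf 1/n$. Adding coordinates gives $\sum_sp_s(\theta^s)^\top u_s=1$. Two points of the simplex have inner product at most 1, with equality only if they are the same unit vector. So each $\operatorname{diag}(\theta^s)u_s$ is a unit vector, and all $n$ unit vectors must occur. □

The scenarios of Theorem 1 may be far from the support, because of the rescaling that leads to (7). Part (b) shows that leaving the convex hull of the support is necessary for any bound below $n$.

## 4 Dependencies in the right-hand side

Theorem 1 lets $h$ move along $R$, which may change entries of $h$ that are deterministic or tied to one another. Suppose now that this is forbidden. Fix a deterministic matrix $T\ne0$, so that $R$ is its range and $r$ is its rank. Fix also an affine set $\mathcal H\subseteq\mathbb R^m$ with direction space $L\ne\{0\}$.

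Consider all FRFC programs that satisfy Assumptions 1–2, have this matrix $T$, and have $h\in\mathcal H$ almost surely. Let $k(T,\mathcal H)$ be the least $k$ such that every solution of every such program has an optimal family of size at most $k$ with $T_s=T$ and $h_s\in\mathcal H$.

**Theorem 3.** *If $R\subseteq L$, then $k(T,\mathcal H)=1$. Otherwise, $k(T,\mathcal H)=\operatorname{rank}T$.*

*Proof.* If $R\subseteq L$, then $\mathcal A\subseteq\mathcal H\times\{T\}$, and Theorem 1 applies with $d=0$. In all cases, Lemma 3 gives $k(T,\mathcal H)\le r$. It remains to prove the lower bound when $R\not\subseteq L$ and $r\ge2$.

Choose $\nu\in L^\perp$ with $T^\top\nu\ne0$. Since $\nu^\top h$ is constant on $\mathcal H$, there is a point $z^*$ such that

$$\nu^\top(h-Tz^*)=1\qquad\text{for all }h\in\mathcal H. \tag{8}$$

Fix $b_0\in\mathcal H-Tz^*$ and a nonzero $\eta\in L$. Choose $a\in R$ with $\nu^\top a<0$. If $r\ge3$, choose it outside the span of $b_0$ and $\eta$.

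We first find $u_1,\dots,u_r\in a^\perp$ and $b_1,\dots,b_r\in b_0+L$ such that

$$b_i^\top u_i>b_i^\top u_l\qquad\text{for all }l\ne i. \tag{9}$$

- If $r\ge3$, the vectors $a,b_0,\eta$ are linearly independent. Choose $u_l\in a^\perp$ with $\eta^\top u_l=2l$ and $b_0^\top u_l=-l^2$, and let $b_i=b_0+i\eta$. Then $b_i^\top u_l=i^2-(i-l)^2$.
- If $r=2$, the vectors $a,\eta$ are linearly independent. Take $u_1=0$ and $u_2\in a^\perp$ with $\eta^\top u_2=1$. Let $b_1=b_0-t\eta$ and $b_2=b_0+t\eta$, with $t$ large.

Since $a\in R\setminus\{0\}$, the space $T^\top(a^\perp)$ has dimension $r-1$. After a small perturbation of the $u_i$ within $a^\perp$, which preserves (9), the points $T^\top u_1,\dots,T^\top u_r$ are affinely independent. Define the dual set

$$U:=\operatorname{conv}\Big(\{u_1,\dots,u_r\}\cup\{\tfrac12(u_i+u_l)+\varepsilon\nu:\ i<l\}\Big).$$

By (9), we can take $\varepsilon>0$ so small that each $u_i$ maximizes $b_i^\top u$ over $U$.

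Let $h$ be uniform on the points $Tz^*+b_i\in\mathcal H$. Put $g:=\frac1r\sum_iT^\top u_i$, $Z=\mathbb R^n$ and $f(z)=g^\top z+\|z-z^*\|_2^2$. By Lemma 1, $z^*$ is the unique solution.

Consider an optimal family with $h_s\in\mathcal H$. By (5), $g=\sum_sp_sT^\top w_s$, where $w_s$ maximizes $(h_s-Tz^*)^\top u$ over $U$. Write $a=Tx$ and take the inner product with $x$. This gives $\sum_sp_sa^\top w_s=0$. On $U$ we have $a^\top u\le0$, with equality only on $\operatorname{conv}\{u_1,\dots,u_r\}$. So each $w_s$ is a convex combination of the $u_i$.

If two points $u_i$ and $u_l$ had positive weight in this combination, both would be maximizers. By (8), the point $\frac12(u_i+u_l)+\varepsilon\nu$ would then be better by $\varepsilon$, which is impossible. Hence each $w_s$ is one of the $u_i$. By affine independence, all $r$ of them must occur. □

Thus one linear relation on $h$ can raise the worst-case size from 1 to $\operatorname{rank}T$. The worst case is taken over all second stages, so the theorem complements the criteria of Er and Liu (2025) for particular networks.

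## 5 Optimal scenarios without convexity or uniqueness

Property (3) allows $\widehat F$ to have further minimizers that are poor decisions. Homem-de-Mello et al. (2024) exclude these by assuming uniqueness. We now seek the stronger property

$$F(z)-F(z^*)\le\widehat F(z)-\widehat F(z^*)\qquad\text{for all }z\in Z. \tag{10}$$

It implies (3). It also implies that every $\varepsilon$-optimal solution of the reduced problem is $\varepsilon$-optimal for (1), for each $\varepsilon\ge0$.

**Theorem 4.** *Consider an FRFC program that satisfies Assumption 2 and has bounded $T$. The set $Z$ and the function $f:Z\to\mathbb R$ are arbitrary. Let $z^*$ solve (1), and suppose that $Z-z^*$ lies in a finite union of linear subspaces of dimension at most $\ell$. Then (10) holds for some $\min\{d,\ell\}+1$ equally likely scenarios with $T_s\in\mathcal T$ and $h_s=T_sz^*$. This number is best possible for all $d$ and $\ell$.*

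*Proof.* Let $\widetilde U$ be the vertex set of $U(q)$, and let $\Phi(b):=\max_{u\in\widetilde U}u^\top b$. Then $Q(z,\xi)=\Phi(h-Tz)$. Put $j:=\min\{d,\ell\}$, $k:=j+1$ and $\bar T:=\mathbb E[T]$. Since $\Phi$ is subadditive,

$$Q(z,\xi)-Q(z^*,\xi)\le\Phi(T(z^*-z)).$$

It therefore suffices to find $T_0,\dots,T_j\in\mathcal T$ such that

$$\mathbb E[\Phi(Te)]\le\frac1k\sum_{s=0}^j\Phi(T_se) \tag{11}$$

for every $e$ in any of the given subspaces.

For each such subspace $E$ and each $w\in\widetilde U-\widetilde U$, let $\Lambda_{E,w}$ send $A\in\mathcal T_0$ to the linear functional $e\mapsto w^\top Ae$ on $E$. This linear map has rank at most $j$. The tuples $(A_1,\dots,A_j)\in\mathcal T_0^j$ whose images span its range form a dense open set. Choose one tuple that works for all of these finitely many maps, and set

$$A_0:=-\sum_{s=1}^jA_s,\qquad\mu_w(e):=\max_{0\le s\le j}w^\top A_se\ \ge0 .$$

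Since $T$ is bounded, $\Lambda_{E,w}(T-\bar T)$ is a combination of the $\Lambda_{E,w}(A_s)$ with uniformly bounded coefficients. As $\sum_{s=0}^jA_s=0$, we can add a constant to all coefficients to make them nonnegative. Hence there is $c>0$ such that, almost surely,

$$w^\top(T-\bar T)e\le c\,\mu_w(e)\qquad\text{for all }E,\ w\text{ and }e\in E. \tag{12}$$

Define $T_s:=\bar T+kcA_s$. Fix $e$, and let $u^0\in\widetilde U$ attain $\Phi(\bar Te)$. In the following maxima, $w$ ranges over $\widetilde U-u^0$, so that $\gamma_w:=-w^\top\bar Te\ge0$. By (12),

$$\mathbb E[\Phi(Te)]-\Phi(\bar Te)=\mathbb E\Big[\max_w\big(w^\top(T-\bar T)e-\gamma_w\big)\Big]\le\max_w\big(c\mu_w(e)-\gamma_w\big).$$

The matrices $T_s$ also have mean $\bar T$, so

$$\frac1k\sum_s\Phi(T_se)-\Phi(\bar Te)=\frac1k\sum_s\max_w\big(kc\,w^\top A_se-\gamma_w\big)\ge\max_w\Big(c\mu_w(e)-\frac{\gamma_w}k\Big).$$

For the last inequality, note that each summand is nonnegative (take $w=0$), so the sum is at least its largest term. Since $\gamma_w\ge0$, the two displays prove (11).

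For sharpness, let $j\ge1$, and let $Z$ be $\mathbb R^j$ or $\mathbb R^{j-1}\times\{-1,0,1\}$. Take $f=0$, $Q=[h-Tz]_+$, $h=0$, and $T$ uniform on the $2j$ rows $\pm e_i^\top$. Then $F(z)=\|z\|_1/(2j)$, so $z^*=0$.

Given at most $j$ rows $T_s$, there is $z\ne0$ with $T_sz\ge0$ for all $s$. Indeed, either the rows have a common nonzero null vector, or the system $T_sz=1$ is solvable. After multiplication by a positive scalar, $z\in Z$. Then $\widehat F(z)\le\widehat F(0)$, whatever the $h_s$ and $p_s$, while $F(z)>F(0)$. So (10) fails, and $z^*$ is not the unique minimizer of $\widehat F$. □

**Corollary 2.** *In Theorem 4, $n+1$ scenarios always suffice. If the first stage has $n_c$ continuous variables and any number of bounded integer variables, then $n_c+2$ suffice. In particular, two suffice for a binary first stage.*

*Proof.* Take $\ell=n$ for the first claim. For the second, each value of the integer variables gives a subset of $Z-z^*$ whose span has dimension at most $n_c+1$. □

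## 6 One-scenario optimality beyond fixed recourse and fixed costs

We finally return to a single scenario, and allow all of $q,h,T,W$ to be random. The constraints are now inequalities for $i\in I$ and equalities for $i\notin I$. We write $a\succeq b$ if $a_i\ge b_i$ for $i\in I$ and $a_i=b_i$ for $i\notin I$.

Let $Y=\mathbb Z_+^{n_1}\times\mathbb R_+^{n_2}$. A *policy* is a $Y$-valued random vector $y$ such that $q^\top y$ is integrable and each coordinate of $y$ is measurable with respect to its own prescribed $\sigma$-field. This covers any number of stages. The objective is

$$F(z):=f(z)+\inf\{\mathbb E[q^\top y]:\ y\text{ a policy},\ Tz+Wy\succeq h\text{ a.s.}\}.$$

Given matrices $T^*$ and $W^*$, the one-scenario objective is

$$\widehat F(z):=f(z)+\inf\{\mathbb E[q]^\top y:\ y\in Y,\ T^*z+W^*y\succeq T^*z^*\}.$$

**Theorem 5.** *Let $q$ be integrable, and let $z^*$ minimize $F$ on $Z$, with $F(z^*)$ finite.*

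*(a) If $T$ and $W$ are deterministic, then (10) holds with $T^*=T$ and $W^*=W$, for arbitrary $Z$ and $f:Z\to\mathbb R$.*

*(b) Suppose that Assumption 1 holds, $n_1=0$, the matrix $(T,W)$ is bounded, and its equality rows are deterministic. Suppose also that for each $b\in\mathbb R^m$ some fixed $y\ge0$ satisfies $Wy\succeq b$ almost surely. Then $z^*$ minimizes $\widehat F$ on $Z$ for some $(T^*,W^*)$ whose $i$th row lies in $\mathcal B_i:=\operatorname{conv}\operatorname{supp}(T_i,W_i)$ for every $i$.*

*Proof.* Suppose that $z\in Z$ and a fixed $y\in Y$ satisfy $T(z-z^*)+Wy\succeq0$ almost surely. Adding $y$ to a policy that is feasible for $z^*$ gives a policy that is feasible for $z$. Therefore

$$0\le F(z)-F(z^*)\le f(z)-f(z^*)+\mathbb E[q]^\top y. \tag{13}$$

(a) The vectors $y$ to which (13) applies are exactly those in the definition of $\widehat F(z)$. At $z=z^*$, (13) shows that $y=0$ is optimal, so $\widehat F(z^*)=f(z^*)$. Taking the infimum over $y$ in (13) gives (10).

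(b) Let $\gamma_i(z,y)$ be the minimum of $t(z-z^*)+wy$ over the rows $(t,w)\in\mathcal B_i$. This function is concave, and it is affine for $i\notin I$. Hence

$$\varphi(b):=\inf\{f(z)+\mathbb E[q]^\top y:\ z\in Z,\ y\ge0,\ \gamma(z,y)\succeq b\}$$

is convex. By (13) and the feasibility of $(z^*,0)$, we have $\varphi(0)=f(z^*)$. The hypothesis on $W$, used with $z=z^*$, gives $\varphi<+\infty$ everywhere. Thus $\varphi$ is finite on $\mathbb R^m$ and has a subgradient $\lambda$ at 0. For $i\in I$, the function $\varphi$ is nondecreasing in $b_i$, so $\lambda_i\ge0$.

For all $z\in Z$ and $y\ge0$ we now have

$$f(z)+\mathbb E[q]^\top y\ \ge\ \varphi(\gamma(z,y))\ \ge\ f(z^*)+\lambda^\top\gamma(z,y).$$

Put $\mathcal B:=\prod_i\mathcal B_i$. Since $\lambda_i\ge0$ for $i\in I$ and $\mathcal B_i$ is a singleton for $i\notin I$, this says that

$$\inf_{z\in Z,\,y\ge0}\ \max_{(T',W')\in\mathcal B}\Big\{f(z)+\mathbb E[q]^\top y-\lambda^\top\big(T'(z-z^*)+W'y\big)\Big\}\ \ge\ f(z^*).$$

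The expression in braces is convex in $(z,y)$, and it is continuous and affine on the compact convex set $\mathcal B$. By the minimax theorem of Fan (1953), the infimum and the maximum can be exchanged. So there is one $(T^*,W^*)\in\mathcal B$ at which the expression is at least $f(z^*)$ for all $(z,y)$.

If $(z,y)$ is feasible for the corresponding one-scenario problem, the subtracted term is nonnegative. Hence $\widehat F(z)\ge f(z^*)\ge\widehat F(z^*)$. □

Part (a) keeps the formula $h^*=Tz^*$ of Homem-de-Mello et al. (2024) and removes fixed costs, convexity, continuous recourse, complete recourse, uniqueness and the restriction to two stages. As in their theorem, every entry of $h$ is replaced, including those that express upper bounds on $y$. There is thus no conflict with Theorem 3.

Part (b) covers the example of Section 2, whose constraint can be written as $z_1+\theta z_2+y\ge1$. There any yield $\theta^*\in[0,1/4]$ works, although the mean $1/2$ does not. In general the rows are chosen separately, so relations between different rows may be lost. Theorem 2(a) shows that preserving those relations can require many scenarios.

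## 7 Conclusions

The number of scenarios needed to reproduce an optimal decision depends on which features of the data they must preserve. If the matrices are deterministic and the right-hand side is free, one scenario is enough in great generality. If a random technology matrix must keep its linear structure, the exact worst-case number is $\min\{d+1,r+1,\kappa(n)\}$. It rises to $n$ when that matrix must stay in the convex hull of its support. For a deterministic matrix, it is $\operatorname{rank}T$ when the right-hand side cannot follow the first stage.

With contextual information, the upper bounds apply to each conditional distribution, so they give a number of scenarios that is sufficient for a decision-focused forecast. We have not studied whether those scenarios can be chosen continuously in the context, or how to learn them efficiently.
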